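# Statistical Query Learners Can Be Made Robust to Adversarial Batches in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every family of finite VC dimension can be learned from batches of $n$ samples, a $\beta$ fraction of them adversarial, with error close to $\beta/\sqrt n$. The general algorithm, however, is an exhaustive search. We ask when an efficient learner for genuine data can be converted into an efficient learner for such batches. We show that every distribution-free agnostic statistical query learner can be converted with polynomial overhead, and that the resulting error is $O(\beta/\sqrt n)$, the lowest possible. The conversion applies to both distribution estimation and classification. It yields, for example, a $2^{\tilde O(d^{1/3}\log(n/\beta))}$-time robust learner for disjunctions, and it extends to parities and to constant-depth circuits under the uniform distribution.

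## 1 Introduction

### 1.1 Motivation

Suppose that many sources each contribute a batch of $n$ labeled samples, and that a $\beta$ fraction of the sources are dishonest. Let genuine labels agree with a classifier $h$ with probability $\frac1{2(1-\beta)}$, and let the dishonest sources always report the label opposite to $h$. Once the batches are pooled, the labels are fair coins independent of the inputs. An ordinary learner then sees no trace of $h$, and screening the batches against the hypothesis it returns need not help. Yet the evidence remains in the batches, since the errors of $h$ on two samples of the same batch are correlated.

Qiao and Valiant [QV18] introduced adversarial batches for discrete distributions and showed that the lowest achievable error is $\Theta(\beta/\sqrt n)$. Polynomial-time estimators with error $O(\beta\sqrt{\log(1/\beta)/n})$ followed [JO20a, CLM20b].

Jain and Orlitsky [JO20b] obtained the latter error for every family of finite VC dimension, in both estimation and classification. Their method inspects each set in a cover of the family, which takes time exponential in the VC dimension. They made it efficient for unions of intervals by partitioning the line into few cells; see also [CLM20a, CLM20b, JO21]. High-dimensional families generally admit no such partition. The filter of Konstantinov et al. [KFAL20] applies to general classes and only computes distances between batches, but for VC dimension $V$ its error bound is of order $\beta\sqrt{V/n}$. This improves on pooling only when $n\gg V$.

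A family that is hard to learn from genuine data is also hard to learn from corrupted batches. It is natural to ask about the other families. *Can an efficient ordinary learner replace the exhaustive search?*

### 1.2 Summary of techniques and contributions

We show that it can whenever the learner is distribution-free, agnostic, and accesses the labels through statistical queries (SQ). The learner may be randomized and improper. The resulting algorithm also avoids the $\sqrt{\log(1/\beta)}$ factor.

The proof has two parts. The first shows that cleaning the batches does not require finding a set on which they are corrupted. It suffices to find *any* bounded function of two samples that tells pairs within a batch from independent pairs. We split each batch in half, compute its weight from one half, and estimate from the other. The algorithm can then discard a constant fraction of the good weight without creating bias, and second moments alone give the optimal error.

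The second part constructs the function of two samples. We run the SQ learner on the current data with random labels and record its queries. By duality, their span approximates each set in the family. A linear program over products of two queries then finds the required function.

The price is the number of batches, which is polynomial in the learner's complexity rather than nearly linear in the VC dimension. We make no claim for arbitrary non-SQ learners.

Section 2 states the results and Section 3 sets up notation. Section 4 compares the two halves of a batch, Section 5 analyzes the cleaning algorithm, and Section 6 makes it efficient. The appendices contain the concentration bounds and the classification proofs.

### 1.3 General related work

Statistical queries are due to Kearns [Kea98]. Our duality argument follows earlier connections between SQ learning, moment matching, and approximation [Baz09, Fel12, DFTWW15], and our linear program is a variant of $L_1$ regression [KKMS08]. Filtering by outlier scores goes back to [DKKLMS16], and certifying batch estimates by their variance to [JO20a]. The statistics in Section 4 are those of kernel two-sample tests [GBRSS12], though our kernels need not be positive semidefinite. The preliminary filter in Appendix B adapts an idea of [KSTV25].

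As in [JO20b], our adversary sees the good batches and adds its own, but cannot remove good batches after inspecting them. The optimal error relies on this. For Gaussian means, the logarithmic factor was removed against such an adversary in [DKKLMS18], by a different method. Kamath et al. [KMMMU26] study discrete batches with an adversary that replaces genuine batches, and give an SQ lower bound indicating that the factor is needed there.

## 2 Results

The input is a collection $B$ of $m$ batches, each with $n$ elements of $\Omega=\{0,1\}^d$. An unknown sub-collection $B_G$ of at least $(1-\beta)m$ batches consists of independent samples from $p$. The remaining batches $B_A$ are arbitrary and may depend on these samples.

We identify sets with their indicators and write $q(f)$ for the mean of $f$ under $q$. For a family $\mathcal F$ of VC dimension $V_{\mathcal F}$, let
$$\|p-q\|_{\mathcal F}=\max_{f\in\mathcal F}|p(f)-q(f)|.$$

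A *learner* for $\mathcal F$ with complexity $T$ receives an accuracy $\epsilon$ and samples from an arbitrary distribution on $\Omega\times\{0,1\}$. It runs in time $T(\epsilon)$ and outputs a Boolean circuit. With probability at least $2/3$, the circuit's error exceeds that of the best $f\in\mathcal F$ by at most $\epsilon$. We take $T$ to be nonincreasing, with $T(\epsilon)\ge\max(d,1/\epsilon)$.

An *SQ learner* receives no samples. It submits circuits $\phi:\Omega\times\{0,1\}\to[0,1]$ and is told their means to within $1/T(\epsilon)$. We also consider SQ learners that may draw unlabeled samples.

### 2.1 Estimating distributions in $\mathcal F$ distance

Let $\mathcal F^\oplus$ consist of the functions $(x,x')\mapsto f(x)\oplus f(x')$ for $f\in\mathcal F$.

**Theorem 1.** *Let $0<\beta\le0.4$, $\delta>0$, and $\epsilon=\beta/(15n)$. Suppose that one of the following holds.*

*(a) $\mathcal F$ has an SQ learner with complexity $T$. Put $T^*=T(\epsilon)$.*

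*(b) $\mathcal F$ has an SQ learner with unlabeled samples and complexity $T$. Put $T^*=T\big(\frac{\epsilon}{10T(\epsilon)}\big)$.*

*(c) $\mathcal F^\oplus$ has a learner, not necessarily SQ, with complexity $T$. Put $T^*=T(\epsilon)$.*

*Then for $m\ge\mathrm{poly}(T^*,V_{\mathcal F},\log\frac1\delta)$, there is an algorithm that runs in time $\mathrm{poly}(m)$ and with probability $\ge1-\delta$ returns a distribution $D$ on the samples such that*
$$\|D-p\|_{\mathcal F}\le O\big(\beta/\sqrt n\big).$$

The constant and the polynomials are universal. By the lower bound for binary distributions in [QV18], the error is optimal for every family containing a set other than $\emptyset$ and $\Omega$.

The family of all subsets of $[k]$ satisfies (a), by querying the label probabilities of each symbol. Unions of $k$ intervals satisfy (b), by querying those of each unlabeled point and each gap between consecutive points. In both cases the theorem gives a polynomial-time algorithm without the logarithmic loss in [JO20a, JO20b, JO21].

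### 2.2 Binary classification

Now let $p$ be a distribution on $\Omega\times\{0,1\}$, and let $\ell_h(x,y)=h(x)\oplus y$ be the loss of a classifier $h$.

**Theorem 2.** *Let $\mathcal H$ satisfy (a), (b), or (c), and in case (c) let $\mathcal H$ also have a learner with complexity $T$. With the number of batches and running time of Theorem 1, one can find $\hat h$ such that with probability $\ge1-\delta$,*
$$p(\ell_{\hat h})\le\min_{h\in\mathcal H}p(\ell_h)+O\big(\beta/\sqrt n\big).$$
*The classifier $\hat h$ is an output of the given learner for $\mathcal H$, so it lies in $\mathcal H$ if that learner is proper.*

Disjunctions have an SQ learner with complexity $2^{\tilde O(d^{1/3}\log(1/\epsilon))}$ [DKR25]. Parities have a non-SQ learner with complexity $2^{O(d/\log d)}$ for inverse-polynomial $\epsilon$ [KMV08]. They satisfy (c), because $h(x)\oplus h(x')=h(x\oplus x')$.

**Corollary 3.** *For every $p$ and constant $\delta$, excess risk $O(\beta/\sqrt n)$ is achievable for disjunctions in time $2^{\tilde O(d^{1/3}\log(n/\beta))}$, and for parities in time $2^{O(d/\log d)}$ when $n/\beta\le\mathrm{poly}(d)$.*

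A fixed linear space that uniformly approximates all disjunctions has dimension $2^{\Omega(\sqrt d)}$ [KS10]. The first bound is therefore out of reach of robust mean estimation in such a space.

### 2.3 Classification with a known marginal

The method also applies when the input distribution is known, provided that the class can be approximated from above and below. The *norm* of a linear combination is the sum of the absolute values of its coefficients.

**Theorem 4.** *Suppose we are given at most $L$ functions $\Omega\to[-1,1]$, with circuits of size at most $L$, together with their means under $p$. Suppose that each $h\in\mathcal H$ satisfies $g_-\le h\le g_+$ for two linear combinations of norm at most $L$ with*
$$p(g_+-g_-)\le c(\beta/n)^2,$$
*where $c>0$ is a universal constant. Then for $\beta\le0.4$, excess risk $O(\beta/\sqrt n)$ is achievable with probability $\ge1-\delta$, using batches and time polynomial in $L,d,V_{\mathcal H},n/\beta$, and $\log\frac1\delta$.*

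For uniform inputs, circuits of size $s$ and depth $t$ have such approximations, with gap $\epsilon$, by polynomials of degree $(\log(s/\epsilon))^{O(t^2)}$ [Bra10, Baz09]. The Fourier coefficients of these polynomials have magnitude at most $1+\epsilon$. Hence constant-depth circuits can be learned from adversarial batches to the optimal excess risk in quasi-polynomial time.

## 3 Preliminaries

We assume $n\ge4$. For smaller $n$ the bounds are trivial unless $\beta\le0.08$, and then merging random groups of four batches gives an instance with adversarial fraction at most $5\beta$. Put
$$r=\lfloor n/2\rfloor,\qquad \zeta=\beta/r.$$
Note that $\epsilon\le\zeta/30$.

We shuffle each batch $b$ independently, and call its first $r$ samples $X_b$ and the next $r$ samples $Y_b$.

Given weights $w_b\in[0,1]$, let $|w|=\sum_bw_b$ and $\pi_b=w_b/|w|$. Let $P_w$ be the distribution of a pair obtained by drawing $b\sim\pi$ and then two distinct positions of $Y_b$. Its marginal is denoted $D_w$.

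A *test* is a symmetric function $G:\Omega^2\to[0,1]$. For a symmetric distribution $P$ on $\Omega^2$ with marginal $D$, define
$$\mathrm{adv}_P(G)=P(G)-(D\otimes D)(G),\qquad \mathrm{cov}_P(f)=\mathrm{adv}_P(f\otimes f),$$
where $(f\otimes g)(x,x')=f(x)g(x')$.

A *finder of size $S$* for $\mathcal F$ receives $P$ explicitly and runs in time polynomial in $S$ and its input length. It returns a test, as a circuit described by at most $S$ bits, such that with probability $\ge2/3$,
$$\mathrm{adv}_P(G)\ge\max_{f\in\mathcal F}\mathrm{cov}_P(f)-\zeta.\tag{1}$$
Advantages can be computed exactly. We therefore repeat each call $O(\log(r/\delta))$ times and keep the best test, so that (1) fails with probability at most $\delta/(10r)$.

## 4 Comparing the two halves of a batch

The algorithm detects corruption in the halves $Y_b$, but may compute the weight of $b$ only as a function of $X_b$. It needs a score of the first halves that is small for good data and, for *arbitrary* data, nearly dominates the statistic observed on the second halves.

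Let $K$ be a symmetric kernel with $|K|\le1$. For $z=(z_1,\dots,z_r)$, define
$$K_j(z)=\frac1{r-1}\sum_{i\ne j}K(z_j,z_i),\qquad U=\frac1r\sum_jK_j,\qquad V=\frac1r\sum_jK_j^2,$$
and the *score* $\tau=|U|+4V\in[0,5]$.

**Lemma 5.** *Let $Z_1,\dots,Z_r$ be independent, not necessarily identically distributed.*

1. *If $\mathbb E K(z,Z_i)=0$ for all $z$ and $i$, then $\mathbb E\,\tau(Z)\le11/r$.*
2. *If $Z'$ has the same distribution as $Z$, with any dependence between the two, then $\mathbb E\,(U(Z')-\tau(Z))_+\le15/r$.*

*Proof.* Let
$$k_j=\mathbb E[K_j(Z)\mid Z_j],\qquad W=\frac1r\sum_jk_j^2,\qquad a=\mathbb EW,\qquad \bar a=a+\frac2r.$$
Given $Z_j$, the terms of $K_j$ are independent. Hence $\mathbb E(K_j-k_j)^2\le\frac1{r-1}\le\frac2r$ and $\mathbb EV\le\bar a$. Since $U-\frac2rK_j$ does not depend on $Z_j$, the Efron–Stein inequality gives
$$\mathrm{Var}\,U\le\frac4{r^2}\sum_j\mathbb EK_j^2\le\frac{4\bar a}r.$$

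In part 1, $a=0$ and $\mathbb EU=0$. Thus $\mathbb E\tau\le\sqrt8/r+8/r\le11/r$.

For part 2, write $U=U(Z)$ and $U'=U(Z')$. We use three elementary inequalities:
$$U'-U\le\bar a+\frac{(U'-U)^2}{4\bar a},\qquad a\le2W+\frac{(W-a)^2}a,\qquad 2W\le4V+\frac4r\sum_j(K_j-k_j)^2.$$
If $a=0$, the fraction in the second is omitted.

The last term of the first inequality has mean at most $4/r$, because $\mathbb E(U'-U)^2\le4\,\mathrm{Var}\,U$. The variables $k_j^2$ are independent and lie in $[0,1]$, so $\mathrm{Var}\,W\le a/r$, and the last term of the second has mean at most $1/r$. The last term of the third has mean at most $8/r$. Combining them, $U'-U-4V$ is bounded by a nonnegative variable of mean at most $(2+4+1+8)/r$. ∎

Because $p$ is unknown, we center a test by comparing two batches. For a test $G$, take the kernel
$$K\big((x,y),(x',y')\big)=\tfrac12\big[G(x,x')+G(y,y')-G(x,y')-G(y,x')\big].$$
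For $u,v\in\Omega^r$, let $\tau_G(u,v)$ be the score of the sequence $z_j=(u_j,v_j)$. It is symmetric in $u,v$ and vanishes when $u=v$. Also define
$$M_G(u,v)=\frac1{2r(r-1)}\sum_{i\ne j}\big[G(u_i,u_j)+G(v_i,v_j)\big]-\frac1{r^2}\sum_{i,j}G(u_i,v_j).$$
This statistic lies in $[-1,1]$ and differs from $U(z)$ by at most $1/r$. It has mean zero when $u,v\sim p^r$ are independent. Directly from the definitions,
$$\mathrm{adv}_{P_w}(G)=\sum_{b,b'}\pi_b\pi_{b'}M_G(Y_b,Y_{b'}).\tag{2}$$

**Corollary 6.** *Fix a test $G$. For good batches $b,b'$,*
$$\mathbb E\,\tau_G(X_b,X_{b'})\le11/r.$$
*For any batches $b,b'$ with fixed contents, over the shuffles,*
$$\mathbb E\big(M_G(Y_b,Y_{b'})-\tau_G(X_b,X_{b'})\big)_+\le16/r.$$

*Proof.* If $b=b'$, then $\tau_G=0$ and $M_G\le1/r$. Let $b\ne b'$. The kernel has mean zero when $x',y'\sim p$, so part 1 of Lemma 5 gives the first claim.

For the second, condition on the unordered pairs $\{X_{b,j},Y_{b,j}\}$ and $\{X_{b',j},Y_{b',j}\}$. Their orientations are independent fair coins. Hence the variables $Z_j=(X_{b,j},X_{b',j})$ are independent, and the sequence $Z'_j=(Y_{b,j},Y_{b',j})$ has the same distribution as $Z$. Apply part 2. ∎

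## 5 A framework for cleaning batches with tests on pairs

The algorithm starts from a sub-collection $B_0$ that omits at most $\zeta m/20$ good batches. Except in Theorem 4, $B_0=B$. Let $R$ be a sufficiently large constant multiple of $(dr+\log(r/\delta))/\zeta^2$.

**Algorithm 1.**

1. Shuffle and split the batches. Set $w_b=1$ on $B_0$ and $w_b=0$ elsewhere.
2. Repeat at most $r$ times:
   - Obtain a test $G$ by calling the finder on $P_w$.
   - If $\mathrm{adv}_{P_w}(G)\le10^5\zeta$, return $D_w$.
   - Draw $b_1,\dots,b_R$ independently from $\pi$, and let $s(u)=\frac1R\sum_i\tau_G(u,X_{b_i})$.
   - Replace each $w_b$ by $w_b\,(1-s(X_b)/5)$.

By Hoeffding's inequality, with probability $\ge1-\delta/10$, in every round and for all $u\in\Omega^r$,
$$\Big|s(u)-\sum_{b'}\pi_{b'}\tau_G(u,X_{b'})\Big|\le\zeta.\tag{3}$$

The tests and weights depend on the data, so we need concentration over all their possible values. Let $\mathcal G$ be the set of $S$-bit tests, and let $\mathcal C$ consist of $\mathcal F$ and all $S$-bit Boolean circuits on $\Omega$. Let $\mathcal W$ consist of the products of at most $r$ functions of the form
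$$u\mapsto1-\frac1{5R}\sum_{i\le R}\tau_G(u,v_i),\qquad G\in\mathcal G,\ v_i\in\Omega^r.$$
Call weights *admissible* if $w_b=\mathbf 1(b\in B_0)\,\omega(X_b)$ for some $\omega\in\mathcal W$. All weights in Algorithm 1 are admissible.

Let $\Psi$ consist of the following functions of $u\in\Omega^r$, for $G\in\mathcal G$, $v\in\Omega^r$, and $f\in\mathcal C$:
$$M_G(u,v),\qquad \mathbb E_{Y\sim p^r}M_G(Y,u),\qquad \frac1r\sum_if(u_i),\qquad \frac1{r(r-1)}\sum_{i\ne j}\big(f(u_i)-p(f)\big)\big(f(u_j)-p(f)\big).$$

We use three *concentration properties*.

1. Weighting does not bias the second halves of good batches. For all admissible $w$ and all $\psi\in\Psi$,
$$\Big|\frac1m\sum_{b\in B_G}w_b\big(\psi(Y_b)-p^r(\psi)\big)\Big|\le\zeta.$$
2. Good pairs have small scores. For all $G\in\mathcal G$,
$$\frac1{m^2}\sum_{b,b'\in B_G}\tau_G(X_b,X_{b'})\le\frac{12}r.$$
3. Scores account for the contribution of the other pairs. For all $G\in\mathcal G$,
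$$\frac1{m^2}\sum_{(b,b')\notin B_G^2}\big(M_G(Y_b,Y_{b'})-\tau_G(X_b,X_{b'})\big)_+\le33\zeta.$$

**Lemma 7.** *For $m\ge\mathrm{poly}(S,d,V_{\mathcal F},n/\beta,\log\frac1\delta)$, the three properties hold with probability $\ge1-\delta/10$.*

The proof is in Appendix A. For the next two lemmas, assume that the properties and (3) hold.

**Lemma 8.** *Whichever tests in $\mathcal G$ it receives, Algorithm 1 keeps the total weight of good batches at least $m/10$, and returns within $r$ rounds.*

*Proof.* Consider a round that starts with good weight at least $m/10$ and updates the weights. Then $\pi_b\le10/m$. Let $\Sigma_{GG}$, $\Sigma_{GA}$, and $\Sigma_{AA}$ be the sums of $\pi_b\pi_{b'}\tau_G(X_b,X_{b'})$ over $B_G^2$, $B_G\times B_A$, and $B_A^2$.

Apply Property 1 first to $M_G(\cdot,Y_{b'})$ for each $b'$, and then to $\mathbb E_YM_G(Y,\cdot)$, which has mean zero. This gives
$$\Big|\frac1{m^2}\sum_{b,b'\in B_G}w_bw_{b'}M_G(Y_b,Y_{b'})\Big|\le2\zeta.$$
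Together with (2) and Property 3,
$$10^5\zeta<\mathrm{adv}_{P_w}(G)\le200\zeta+2\Sigma_{GA}+\Sigma_{AA}+3300\zeta.$$

The update removes weight $|w|\lambda_A/5$ from $B_A$ and $|w|\lambda_G/5$ from $B_G$, where $\lambda_A$ and $\lambda_G$ are the sums of $\pi_bs(X_b)$ over these collections. By (3) and the last display,
$$\lambda_A\ge\Sigma_{GA}+\Sigma_{AA}-\zeta\ge48000\zeta.$$
Property 2 gives $\Sigma_{GG}\le1200/r$, and so
$$\lambda_G\le\Sigma_{GG}+\Sigma_{GA}+\zeta\le\lambda_A+\frac{1201}r\le\Big(1+\frac1{20\beta}\Big)\lambda_A.$$

At most $\beta m$ adversarial weight can ever be removed. Hence this round and all previous ones together remove at most $\beta m+m/20$ good weight. Since $\zeta\le0.2$, the good weight that remains is at least
$$(1-2\beta-0.05-0.01)\,m\ge m/10,$$
which proves the first claim by induction.

Each update removes at least $48000\zeta m/50=960\beta m/r$ adversarial weight, so there are at most $r/960$ updates. ∎

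The next lemma shows that a small covariance certifies an accurate estimate.

**Lemma 9.** *Let $w$ be admissible with good weight at least $m/10$. If $f\in\mathcal C$ and $\mathrm{cov}_{P_w}(f)\le t\zeta$ for some $t\ge0$, then*
$$|D_w(f)-p(f)|\le10\zeta+\beta\sqrt{10(t+35)/r}.$$

*Proof.* Let $\theta=p(f)$, let $\mu_b$ be the mean of $f$ on $Y_b$, and let $\alpha=\pi(B_A)$. Write
$$\Delta=D_w(f)-\theta=\Delta_G+\Delta_A,$$
where the two terms sum $\pi_b(\mu_b-\theta)$ over good and adversarial batches. Property 1 gives $|\Delta_G|\le10\zeta$, so we may assume $\alpha>0$. The bound on the good weight implies $\alpha\le10\beta$ and $1/\alpha-1\ge1/(10\beta)$.

We have
$$\mathrm{cov}_{P_w}(f)=P_w\big((f-\theta)\otimes(f-\theta)\big)-\Delta^2.$$
By Property 1, the good batches contribute at least $-10\zeta$ to the first term. An adversarial batch contributes $\pi_b$ times
$$(\mu_b-\theta)^2-\frac{\mu_b(1-\mu_b)}{r-1}\ge(\mu_b-\theta)^2-\frac1{2r}.$$
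By Cauchy–Schwarz, these contributions total at least $\Delta_A^2/\alpha-5\zeta$. Also $\Delta^2\le\Delta_A^2+20\zeta$. Therefore
$$t\zeta\ge\Delta_A^2\Big(\frac1\alpha-1\Big)-35\zeta\ge\frac{\Delta_A^2}{10\beta}-35\zeta.$$
Substituting $\zeta=\beta/r$ completes the proof. ∎

When Algorithm 1 returns, (1) shows that $\mathrm{cov}_{P_w}(f)\le(10^5+1)\zeta$ for all $f\in\mathcal F$. Lemmas 7–9 therefore give the following.

**Theorem 10.** *Let $\mathcal F$ have a finder of size $S$, let $\beta\le0.4$, and let $m$ be as in Lemma 7. Algorithm 1 runs in time $\mathrm{poly}(m)$, and with probability $\ge1-\delta/2$ returns $D$ with $\|D-p\|_{\mathcal F}\le O(\beta/\sqrt n)$.*

## 6 Computationally efficient finders

Fix a symmetric $P$ with marginal $D$, and let $Q=D\otimes D$. A *dictionary* is a list of circuits $\Omega\to[-1,1]$. We first extract a dictionary from the learner.

**Lemma 11.** *Given an SQ learner for $\mathcal F$ and an accuracy $\gamma\le1$, write $T=T(\gamma)$. In polynomial time one can construct a random dictionary of total size $\mathrm{poly}(T)$ with the following property. For each fixed $f\in\mathcal F$, with probability $\ge0.9$, some linear combination $g$ of norm at most $10T$ satisfies:*

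*(a) $g\ge f$ on the support of $D$ and $D(g)\le D(f)+4\gamma$, if the learner uses no samples;*

*(b) $D(|g-f|)\le2\gamma$, if the learner uses unlabeled samples.*

*Proof.* A *null run* executes the learner on inputs from $D$ with independent fair labels. Each query is answered by its exact mean, rounded in a fixed way to within $1/(2T)$. The run is determined by a variable $\rho$, with finitely many values, consisting of the learner's coins and its unlabeled samples, if any. Let $h_\rho$ be its output.

The dictionary is built from $O(T^2d/\gamma^2)$ independent null runs. It contains the constant 1, every output $h_\rho$, and the functions $\phi(\cdot,0)$ and $\phi(\cdot,1)$ for every query $\phi$.

*(a)* Let $\Phi_\rho$ consist of $h_\rho$, the functions $\phi(\cdot,1)$ of run $\rho$, and their negatives. For a distribution $D'$ on the support of $D$, consider the equal mixture of $D'$ labeled 1 and $D$ labeled 0. A classifier $h$ has error $\frac12-\frac12(D'-D)(h)$ on this mixture. Run the learner on it, with the oracle that gives the null answer whenever that answer is valid.

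Suppose that $(D'-D)(f)>3\gamma$. If $(D'-D)(\varphi)\le1/T$ for all $\varphi\in\Phi_\rho$, then every null answer is valid and the learner outputs $h_\rho$. Its error is at least $\frac12-\frac\gamma2$, whereas that of $f$ is below $\frac12-\frac{3\gamma}2$, so the learner fails. This has probability at most $1/3$. It follows that for every $D'$,
$$(D'-D)(f)\le3\gamma+2T\,\mathbb E_\rho\max_{\varphi\in\Phi_\rho}(D'-D)(\varphi),$$
since the last term is always nonnegative, and exceeds 1 when the left side exceeds $3\gamma$.

By the minimax theorem, there are $\varphi_\rho\in\mathrm{conv}(\Phi_\rho)$ that can replace the maxima for all $D'$ simultaneously. Taking $D'$ to be a point mass, every $x$ in the support of $D$ satisfies
$$f(x)\le D(f)+3\gamma+2T\,\mathbb E_\rho\big[\varphi_\rho(x)-D(\varphi_\rho)\big].$$
Replace $\mathbb E_\rho$ by the average over the sampled runs. By Hoeffding's inequality and a union bound over $\Omega$, with probability $\ge0.9$ this changes the right side by at most $\gamma$ everywhere. Adding $\gamma$ gives $g$, whose norm is at most $5+4T$.

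*(b)* Let $\Phi_\rho$ consist of $2h_\rho-1$, the functions $\phi(\cdot,1)-\phi(\cdot,0)$, and their negatives. For $\sigma:\Omega\to[-1,1]$, draw $x\sim D$ and label it 1 with probability $(1+\sigma(x))/2$. The unlabeled samples are distributed as in a null run. The mean of a query moves by $\frac12D\big(\sigma\cdot(\phi(\cdot,1)-\phi(\cdot,0))\big)$, and a classifier $h$ has error $\frac12-\frac12D(\sigma\cdot(2h-1))$. The argument of part (a) thus gives, for every $\sigma$,
$$D\big(\sigma\cdot(2f-1)\big)\le3\gamma+2T\,\mathbb E_\rho\max_{\varphi\in\Phi_\rho}D(\sigma\varphi).$$

The minimax theorem now yields $\varphi_\rho\in\mathrm{conv}(\Phi_\rho)$ with
$$D\big(|2f-1-2T\,\mathbb E_\rho\varphi_\rho|\big)\le3\gamma.$$
Sampling as before gives $\tilde g$ of norm at most $6T$ with $D(|2f-1-\tilde g|)\le4\gamma$. Take $g=(1+\tilde g)/2$. ∎

We need not locate $g$, nor solve the nonconvex problem of maximizing a covariance over the span. For a real function $H$ on $\Omega^2$, define the concave objective
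$$J(H)=P\big(\min(H,1)\big)-Q\big(\max(H,0)\big).$$

**Lemma 12.** *Given a dictionary $\Phi$, a bound $A$, and $\gamma>0$, one can find in polynomial time a test $G$ such that*
$$\mathrm{adv}_P(G)\ge J(g\otimes g')-2\gamma$$
*for all linear combinations $g,g'$ of norm at most $A$. Its description length is polynomial in the total size of $\Phi$, $A$, and $1/\gamma$.*

*Proof.* Maximize $J(H)$ over
$$H=\sum_{\varphi,\varphi'\in\Phi}c_{\varphi\varphi'}\,\varphi\otimes\varphi',\qquad\sum|c_{\varphi\varphi'}|\le A^2.$$
As $P$ and $Q$ are explicit, this is a linear program, and each $g\otimes g'$ is feasible. Round the coefficients to multiples of $\gamma/|\Phi|^2$. This changes $H$ by at most $\gamma$ and $J$ by at most $2\gamma$.

Clipping $H$ to $[0,1]$ gives a function between $\min(H,1)$ and $\max(H,0)$, whose advantage is therefore at least $J(H)$. Symmetrizing it preserves the advantage. ∎

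**Proof of Theorem 1.** By Theorem 10, it suffices to construct a finder of size $\mathrm{poly}(T^*)$. Let $f$ maximize $\mathrm{cov}_P$ over $\mathcal F$. It is determined before the finder tosses its coins, so Lemma 11 applies to it.

*(a)* Take $g$ from Lemma 11(a) with $\gamma=\epsilon$. On the supports of $P$ and $Q$ we have $g\otimes g\ge f\otimes f\ge0$. Hence
$$J(g\otimes g)\ge P(f\otimes f)-(D(f)+4\epsilon)^2\ge\mathrm{cov}_P(f)-24\epsilon.$$
Lemma 12 with $\gamma=\epsilon$ gives (1), as $26\epsilon\le\zeta$.

*(b)* Here $g$ may be large and of either sign where it errs, and its errors on two samples may be correlated. We therefore use two accuracies. Take $g$ from Lemma 11(b) with $\gamma=\epsilon$, and $g'$ with $\gamma=\epsilon/(10T(\epsilon))$. Since $|g|\le10T(\epsilon)$,
$$|g(x)g'(x')-f(x)f(x')|\le10T(\epsilon)\,|g'(x')-f(x')|+|g(x)-f(x)|.$$
The mean of the right side depends only on the marginals, and is at most $4\epsilon$ under both $P$ and $Q$. Thus $J(g\otimes g')\ge\mathrm{cov}_P(f)-8\epsilon$. Apply Lemma 12 to the union of the two dictionaries.

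*(c)* Run the learner for $\mathcal F^\oplus$ on the equal mixture of $Q$ labeled 1 and $P$ labeled 0. A classifier $h$ has error $\frac12-\frac12(Q-P)(h)$. Since $P$ and $Q$ have the same marginals, $f(x)\oplus f(x')$ has error $\frac12-\mathrm{cov}_P(f)$. With probability $\ge2/3$, the output therefore satisfies $\frac12(Q-P)(h)\ge\mathrm{cov}_P(f)-\epsilon$. Return the symmetrization of $(1-h)/2$. ∎

## Appendix A. Proof of Lemma 7

Sauer's lemma gives $\log|\mathcal F|=O(dV_{\mathcal F}+1)$. Hence
$$\log|\mathcal G|=O(S),\qquad\log|\Psi|=O(S+dr+dV_{\mathcal F}),\qquad\log|\mathcal W|=O\big(r(S+drR)\big).$$

*Property 1.* Fix $\omega\in\mathcal W$ and $\psi\in\Psi$. Over the good batches, the variables $\omega(X_b)\big(\psi(Y_b)-p^r(\psi)\big)$ are independent and bounded by 2. They have mean zero because $X_b$ and $Y_b$ are independent. Their sum has magnitude at most $\zeta m/2$, except with probability $2e^{-\Omega(m\zeta^2)}$. Omitting any $\zeta m/20$ of them changes the sum by at most $\zeta m/10$.

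*Property 2.* Fix $G$. By Corollary 6, the left side has mean at most $11/r$. Changing one good batch changes it by at most $10/m$. By McDiarmid's inequality, it exceeds its mean by more than $\zeta\le1/r$ with probability $e^{-\Omega(m\zeta^2)}$.

*Property 3.* Fix $G$ and condition on the contents of all batches. There are at most $2\beta m^2$ terms, so by Corollary 6 the left side has mean at most $32\zeta$. Changing one shuffle changes it by at most $2/m$. McDiarmid's inequality again gives failure probability $e^{-\Omega(m\zeta^2)}$.

A union bound completes the proof once $m$ is a large constant multiple of $\zeta^{-2}\log(|\mathcal G||\Psi||\mathcal W|/\delta)$. ∎

## Appendix B. Proofs for classification

**Proof of Theorem 2.** Let $\mathcal F=\{\ell_h:h\in\mathcal H\}$, a family of the same cardinality as $\mathcal H$. Predicting a label $z$ by $\ell_h(x,y)$ is the same as predicting $y\oplus z$ by $h(x)$. A learner for $\mathcal H$ thus gives a learner of the same kind for $\mathcal F$. Using the label $y\oplus y'\oplus z$ does the same for $\mathcal H^\oplus$ and $\mathcal F^\oplus$. Section 6 therefore provides a finder for $\mathcal F$.

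The learner's output may lie outside $\mathcal H$, so we must clean with respect to it as well. In each round, run the learner on $D_w$ a total of $O(\log(r/\delta))$ times, and keep the output $\hat h$ of least $D_w$-risk. With probability $\ge1-\delta/10$, in every round,
$$D_w(\ell_{\hat h})\le\min_{h\in\mathcal H}D_w(\ell_h)+\zeta.\tag{4}$$
Use as the test either the finder's output or $\ell_{\hat h}\otimes\ell_{\hat h}$, whichever has the larger advantage. Enlarge $S$ so that $\ell_{\hat h}\in\mathcal C$ and $\ell_{\hat h}\otimes\ell_{\hat h}\in\mathcal G$.

By Lemma 8 the algorithm returns. At that point $\ell_{\hat h}$ and every member of $\mathcal F$ have covariance at most $(10^5+1)\zeta$. By Lemma 9, their means under $D_w$ and $p$ differ by $O(\beta/\sqrt n)$. Together with (4), this proves the theorem for the last $\hat h$. ∎

**Proof of Theorem 4.** The functions $g_\pm$ may be far apart on adversarial samples, so we first delete some batches. Let $\xi=\zeta/1000$ and $\epsilon_0=c(\beta/n)^2$, with $c$ small enough that $2\epsilon_0/\xi\le\zeta/40$. Let $\bar\mu_b$ be the empirical distribution of the entire batch $b$.

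Start with $B_0=B$. By linear programming, maximize $\frac1m\sum_{b\in B_0}\bar\mu_b(u)$ over the linear combinations $u$ that have norm at most $2L$, are nonnegative on all samples, and satisfy $p(u)\le\epsilon_0$. If the maximum exceeds $\xi$, delete one batch from $B_0$, chosen with probability proportional to $\bar\mu_b(u)$, and repeat.

With probability $\ge1-\delta/10$, the good samples estimate each given mean to within $\epsilon_0/(2L)$. Every feasible $u$ then satisfies $\frac1m\sum_{b\in B_G}\bar\mu_b(u)\le2\epsilon_0$. Each deletion thus removes a good batch with conditional probability at most $\zeta/40$. There are at most $m$ deletions, so by Azuma's inequality, with probability $\ge1-\delta/10$, at most $\zeta m/20$ good batches are deleted. Hence $B_0$ is a valid input to Algorithm 1.

For every $h\in\mathcal H$, the difference $g_+-g_-$ is feasible in the linear program. In each round of Algorithm 1 we have $\pi_b\le10/m$ by Lemma 8, and $n/r\le3$. Therefore
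$$D_w(g_+-g_-)\le30\xi.$$

The function $g(x,y)=(1-y)g_+(x)+y(1-g_-(x))$ satisfies $g\ge\ell_h$ and $D_w(g)\le D_w(\ell_h)+30\xi$. As in case (a) of Theorem 1,
$$J(g\otimes g)\ge\mathrm{cov}_{P_w}(\ell_h)-90\xi.$$
Apply Lemma 12 with $A=2L+1$ and $\gamma=\xi$, to the dictionary consisting of $y$ and the given functions multiplied by $y$ and by $1-y$. This gives (1) in every round.

To obtain (4), use $L_1$ regression [KKMS08]. Minimize $D_w(|u(x)-y|)$ over combinations $u$ of norm at most $L$, and round the coefficients so that $u$ changes by at most $\xi$. Comparing with $g_+$, the resulting value is at most $\min_hD_w(\ell_h)+31\xi$. For a uniform threshold $t\in[0,1]$, the classifier $\mathbf 1(u(x)>t)$ has expected risk at most this value, so the best threshold gives (4). The rest of the proof is that of Theorem 2. ∎
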